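# Minimax Regret of Distributed Online Aggregative Optimization under Unknown and Drifting Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online aggregative optimization on a connected network of radius $r$. The comparator follows unknown, time-varying, non-expansive linear dynamics in $\mathbb R^n$, which the agents observe with arbitrary errors. Let $C$ be the total noise of the comparator, $E$ the total observation error, and $V$ the total drift of the dynamics. We show that, for $n,r\ge2$, the minimax dynamic regret is, up to logarithmic factors,
$$\min\Big\{T,\ \sqrt{rT\big(1+C+\min\{E,\ n+\sqrt{nTV}\}\big)}+r^2V\Big\}.$$
A deterministic polynomial-time algorithm attains this rate without knowing $C$, $E$ or $V$. Its regret is sublinear whenever the noise and the drift are sublinear, however poor the observations are. The previous bound for this problem becomes linear under a constant observation bias. The lower bound holds on every connected graph of radius at least two.

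**Keywords:** dynamic regret; aggregative optimization; drifting dynamics; minimax rate

**MSC:** 68W15; 68W27

## 1. Introduction

In distributed online optimization, a group of agents repeatedly selects decisions for a cost of which each agent sees only one part. The problem is called aggregative when the parts also depend on a network-wide average, such as the barycenter of a robot team. Gradient tracking algorithms for this setting were developed in [2,3].

A model of the motion of the solution can reduce regret substantially. If a comparator deviates from a known model by a total of $C$, dynamic mirror descent has regret $O(\sqrt T(1+C))$ [4]. This was improved to the optimal $O(\sqrt{T(1+C)})$ in [5], and a networked version appears in [6]. Without a model of motion, nearly optimal network dependence is known for static regret [7], with extensions to changing environments [8].

Less is known when the model is not given. Hall and Willett [4] run experts over a covering of the candidate models. For a fixed $n\times n$ matrix, this gives regret $\tilde O(\sqrt T(n+C))$ in time exponential in $n^2$. Fourier and wavelet dictionaries give bounds in terms of the sparsity of the comparator [9]. Spectral filtering and preconditioning learn unknown linear systems efficiently [10,11], but they predict observed outputs, whereas our comparator is never revealed.

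Our starting point is the work of Yang, Wang, Zhang, Lin and Huang [1], which combines aggregative costs with time-varying dynamics that the agents observe imperfectly. Their main theorem bounds the regret by $O(\eta T+(1+C_T^*)/\eta)$. Here $\eta$ is the step size and $C_T^*$ is the deviation of the minimizers from the *observed* model. Each observation error is charged to $C_T^*$, so a constant bias makes the bound linear in $T$. The observed model must also stay within $O(\eta)$ of the identity.

We remove these restrictions and determine the optimal rate. Theorem 1 gives one algorithm that benefits from good observations and, regardless of the observations, has regret
$$\tilde O\Big(\sqrt r\,\big(\sqrt{nT}+\sqrt{CT}+(nV)^{1/4}T^{3/4}\big)\Big).$$
The dimension is added to the noise instead of multiplying it, which is what produces the sharp factor $n^{1/4}$ in the drift term. Theorem 2 proves that the guarantee is optimal up to logarithms, jointly in $T,n,r,C,E$ and $V$. To our knowledge, neither bound was previously known.

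Sections 2 and 3 give the notation and the problem. Section 4 states the algorithm and the results, Section 5 works through an example, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\Pi$ for the Euclidean projection onto the feasible set $\mathcal X$. A *contraction* is a matrix of norm at most one. A *dyadic block* of length $m\in\{1,2,4,\dots\}$ is a set $\{a,\dots,a+m-1\}$, where $a\ge0$ is a multiple of $m$. The letter $c$ denotes positive absolute constants whose value may change between occurrences.

We use two classical inequalities. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. Bernstein's inequality states that $\max_{|z|=1}|p'(z)|\le m\max_{|z|=1}|p(z)|$ for polynomials of degree at most $m$.

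### 2.2. Graph Theory

The agents are the nodes of a graph $\mathcal G$ on $[N]=\{1,\dots,N\}$, where $N\ge2$. Its radius is $r=\min_i\max_j\operatorname{dist}(i,j)$. A connected graph has a spanning tree of depth $r$, and every node is at distance at least $r$ from some other node.

### 2.3. Bregman Divergence

Let $R$ be 1-strongly convex on $\mathcal X$ with a $\kappa^2$-Lipschitz gradient, where $\kappa\ge1$. Set $D_R(x,y)=R(x)-R(y)-\langle\nabla R(y),x-y\rangle$. If $\mathcal X$ lies in the unit ball, then for $x,y,z\in\mathcal X$,
$$\tfrac12\|x-y\|^2\le D_R(x,y)\le\tfrac{\kappa^2}2\|x-y\|^2,\qquad |D_R(x,z)-D_R(y,z)|\le2\kappa^2\|x-y\|.\tag{1}$$

## 3. Problem Formulation

As in [1], the cost in round $t\in[T]$ is
$$f_t(x)=\sum_{i=1}^Nf_{i,t}(x,v(x)),\qquad v(x)=\frac1N\sum_{i=1}^N\psi_i(x),$$
where $\psi_i:\mathbb R^n\to\mathbb R^d$ is private to agent $i$. In round $t$, agent $i$ first selects $x_{i,t}\in\mathcal X$. It then learns $f_{i,t}$ and an observation $A_{i,t}\in\mathbb R^{n\times n}$ of the dynamics, and exchanges one message with each neighbor. The least-squares estimate of the dynamics is $A_t^*=\frac1N\sum_iA_{i,t}$.

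The regret of agent $j$ against a comparator $u_1,\dots,u_T\in\mathcal X$ is
$$\operatorname{Reg}_j(T)=\sum_{t=1}^T\big(f_t(x_{j,t})-f_t(u_t)\big).$$
For any contractions $A_1,\dots,A_{T-1}$, define the noise, observation error and drift by
$$C_T=\frac1Q\sum_{t=1}^{T-1}\|u_{t+1}-A_tu_t\|,\quad E_T=\sum_{t=1}^{T-1}\|A_t^*-A_t\|,\quad V_T=\sum_{t=1}^{T-2}\|A_{t+1}-A_t\|,$$
with $Q$ as in Assumption 2 below. The agents know neither the $A_t$ nor these three quantities.

**Assumption 1.** $\mathcal G$ is undirected and connected, and a rooted spanning tree of depth $r$ is fixed in advance.

**Assumption 2.** $\mathcal X$ is nonempty, closed, convex and contained in $\{\|x\|\le Q\}$. The functions $f_{i,t}$ and $\psi_i$ are differentiable. On $\mathcal X$, each $f_t$ is convex and $\|\nabla f_t\|\le G$. The values $T,G,Q$ are known.

**Remark 1.** In our algorithm all agents select the same point, so we write $\operatorname{Reg}(T)$. Taking $u_t$ to be a minimizer $x_t^*$ of $f_t$ gives exactly the regret of [1]. We need no Lipschitz gradients and no restriction on the observations. We also drop the condition $\iota\|x-y\|\le|f_{i,t}(x)-f_{i,t}(y)|$ of [1]. That condition makes a continuous real function injective, which is impossible when $\mathcal X$ has dimension two or more.

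## 4. Main Result

By rescaling, we take $G=Q=1$ in the algorithm, the lemmas and the proofs. Put $\tau=4r$. We may assume $T\ge\tau$, since otherwise Theorem 1 follows from $\operatorname{Reg}(T)\le2T$.

**Communication.** In rounds $t\le\tau$, all agents play a fixed point $x^\circ\in\mathcal X$. For $t>\tau$, the root fixes the common decision $x_t$ in round $t-3r$. Four phases follow, each lasting $r$ exchanges along the tree.

1. The point $x_t$ is sent down.
2. The values $\psi_i(x_t)$ and their Jacobians are summed upward.
3. The value $v(x_t)$ is sent down, arriving before round $t$.
4. Starting in round $t$, the two partial gradients of $f_{i,t}$ at $(x_t,v(x_t))$ and the matrices $A_{i,t}$ are summed upward.

Phases belonging to different rounds run concurrently, so each message has $O(n^2+nd)$ entries. By the chain rule, the root knows $\nabla f_t(x_t)$ and $A_t^*$ in round $t+r$, when it must fix $x_{t+\tau}$.

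The root therefore runs $\tau$ independent *threads*. A thread consists of the rounds $t_k=t_0+k\tau\le T$, $k\ge0$, where $\tau<t_0\le2\tau$. Let $H$ be the least power of two with $H\ge\max\{2,T/\tau\}$. Each thread has at most $H$ rounds, and $H\le2T/\tau$. We describe one thread, writing $g_k=\nabla f_{t_k}(x_{t_k})$.

**Experts that use the observations.** Unless stated otherwise, take
$$R=\tfrac12\|\cdot\|^2,\qquad F_t(x)=\Pi(\hat A_tx),\qquad \hat A_t=A_t^*/\max\{1,\|A_t^*\|\}.\tag{2}$$
Expert $q\in[\log_2H]$ uses $\eta_q=2^q/\sqrt H$, starts from $w_0=x_0^q=x^\circ$, and sets
$$w_k^+=\arg\min_{x\in\mathcal X}\{\eta_q\langle g_k,x\rangle+D_R(x,w_k)\},\tag{3a}$$
$$x_{k+1}^q=F_{t_k}^{\,\tau}(w_k^+),\qquad w_{k+1}=F_{t_k+\tau-1}\circ\dots\circ F_{t_k}(w_k^+).\tag{3b}$$
The proposal $x_{k+1}^q$ applies the latest available map $\tau$ times. The state $w_{k+1}$ is computed later, when $g_{k+1}$ arrives and all the required maps are known.

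**An expert that ignores the observations.** A *test* is a tuple $\alpha=(m,a,\omega,\varphi)$ with
$$m\in\{1,2,4,\dots,H\},\quad a\in\{0,m,\dots,H-m\},\quad \omega\in\tfrac{2\pi}{8m}\{0,\dots,8m-1\},\quad \varphi\in\{0,\tfrac\pi2\}.$$
There are $J=16H(1+\log_2H)$ tests. For a given test, let $\gamma_k=\cos(\omega k-\varphi)$ and $Y_0^\alpha=0\in\mathbb R^{n\times n}$. Set $b_k^\alpha=0$ for $k<a$. For $k\ge a$, set
$$b_k^\alpha=\frac{\gamma_k}{4(m+j)}\sum_{l=k-j+1}^{k-1}\gamma_l\hat g_l,\qquad j=1+(k\bmod m).\tag{4a}$$
Expert $0$ computes its proposal $x_k^0$ and then, on receiving $g_k$, updates as follows:
$$y_k=-\frac2{nJ}\sum_\alpha e^{Y_k^\alpha}b_k^\alpha,\qquad x_k^0=\Pi(y_k),\tag{4b}$$
$$\hat g_k=\text{the projection of }g_k\text{ onto }\{g:\langle g,y_k-x_k^0\rangle\ge0\},\tag{4c}$$
$$X_k^\alpha=b_k^\alpha\hat g_k^\top+\hat g_k(b_k^\alpha)^\top,\qquad Y_{k+1}^\alpha=Y_k^\alpha+X_k^\alpha-(X_k^\alpha)^2.\tag{4d}$$

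**Decision.** The root uses exponential weights, normalized to sum to one:
$$x_{t_k}=\sum_{q=0}^{\log_2H}\pi_k^qx_k^q,\qquad \pi_k^q\propto2^{-q}\exp\Big(-H^{-1/2}\sum_{l<k}\langle g_l,x_l^q\rangle\Big).\tag{5}$$
Each round requires one gradient evaluation per agent. The root computes $O(T\log T)$ exponentials of symmetric $n\times n$ matrices and $O(r\log T)$ projections per round.

**Remark 2.** Several ingredients are borrowed. Interleaved threads come from [12], and (3) and (5) adapt [4,5]. The constraint step (4c) follows [13,14]. Designing a learner from a martingale inequality, including trace-exponential potentials, follows [15,16]. Fourier features were used for dynamic regret in [9]. The proofs also use Nelson's reduction from contractions to unitary matrices [17], the blocking of a variation budget as in [18], and a distance-based lower bound argument as in [7]. The main new step is the energy bound in Lemmas 3 and 4, which pays for the dimension once over many blocks. Table 1 compares the guarantees.

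**Table 1.** Regret bounds. Network factors and logarithms are omitted, and the entry for [1] uses $C_T^*\le C_T+E_T$.

| Reference | Dynamics | Regret |
|---|---|---|
| [5] | Known | $\sqrt{T(1+C_T)}$ |
| [4], exponential time | Unknown, fixed | $\sqrt T(n+C_T)$ |
| [1] | Observed, within $O(\eta)$ of $I_n$ | $\eta T+(1+C_T+E_T)/\eta$ |
| This paper | Unknown, drifting, observed with any error | $\sqrt{T(1+C_T+\min\{E_T,n+\sqrt{nTV_T}\})}+V_T$ |

The first lemma covers the observations. The other four concern expert $0$ in a single thread, and all blocks in them lie within that thread. Put $\Lambda=\ln(nJ(H+1))\ge1$.

**Lemma 1.** *Let $R$ be as in Section 2.3, and let the maps $F_t:\mathcal X\to\mathcal X$ satisfy $D_R(F_t(x),F_t(y))\le D_R(x,y)$. With $P=\sum_{t<T}\|u_{t+1}-F_t(u_t)\|$,*
$$\operatorname{Reg}(T)\le12\kappa^3\sqrt{\tau T(1+P)}+\kappa\sum_{t=1}^{T-\tau}\sum_{s=t}^{t+\tau-1}\max_{x\in\mathcal X}\|F_s(x)-F_t(x)\|.$$

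**Lemma 2.** *We have $Y_k^\alpha\preceq\Lambda I_n$ for all $k$ and $\alpha$. Moreover, for all $z_k\in\mathcal X$,*
$$\sum_k\langle g_k,x_k^0-z_k\rangle\le1-\sum_k\langle\hat g_k,z_k\rangle.$$

**Lemma 3.** *Let $\mathcal I$ be a family of consecutive dyadic blocks of length $m$, and put $\Sigma=\sum_{I\in\mathcal I}\sum_{k\in I}\hat g_k\hat g_k^\top$. For every test frequency $\omega$ and phase $\varphi$ at scale $m$, the vectors $P_I=\sum_{k\in I}\cos(\omega k-\varphi)\hat g_k$ satisfy*
$$\sum_{I\in\mathcal I}P_IP_I^\top\preceq12\Lambda(mI_n+\Sigma).$$

**Lemma 4.** *For a contraction $B$ and an interval $I$, let $\lambda_I=\sum_{k\in I}(B^\top)^{k-\min I}\hat g_k$. If $\mathcal I$ is as in Lemma 3 and has total length at most $\ell$, then*
$$\sum_{I\in\mathcal I}\|\lambda_I\|^2\le144\Lambda(nm+\ell).$$

**Lemma 5.** *Partition a thread into at most $S$ intervals, and assign a contraction to each. Let $z_k\in\mathcal X$. Let $C'$ be the sum of $\|z_{k+1}-Bz_k\|$ over all pairs $k,k+1$ in a common interval, where $B$ is the matrix of that interval. Then*
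$$\sum_k\langle g_k,x_k^0-z_k\rangle\le c\ln(2n)\sqrt{\Lambda H(nS+C')}.$$

To state the theorems, put $\Gamma=\ln(2n)\sqrt{\ln(2nT)}$ and
$$\Psi(C,E,V)=\min\Big\{T,\ \sqrt{rT\big(1+C+\min\{E,\ n+\sqrt{nTV}\}\big)}+r^2V\Big\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, algorithm (2)–(5) satisfies, simultaneously for all comparators and all sequences of contractions,*
$$\operatorname{Reg}(T)\le cGQ\Big(\sqrt{rT(1+C_T+E_T)}+r^2V_T\Big),\tag{6}$$
$$\operatorname{Reg}(T)\le c\,\Gamma GQ\sqrt{rT\big(n+C_T+\sqrt{nTV_T}\big)}.\tag{7}$$
*Consequently, $\operatorname{Reg}(T)\le c\,\Gamma GQ\,\Psi(C_T,E_T,V_T)$.*

**Theorem 2.** *Let $\mathcal G$ be any connected graph of radius $r\ge2$. Let $n\ge2$, $T\ge8r$, $\mathcal X=\{\|x\|\le Q\}$ and $C,E,V\ge0$. Fix an agent $j$ and any algorithm, which may be randomized, know $C,E,V$, and send messages of any size. There exist costs satisfying Assumption 2, observations, contractions and a comparator with $C_T\le C$, $E_T\le E$ and $V_T\le V$ such that*
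$$\mathbb E\operatorname{Reg}_j(T)\ge cGQ\,\Psi(C,E,V).$$

**Remark 3.** The rate of [1] is recovered with no logarithmic loss. Suppose, as in [1], that $\|A_t^*-I_n\|\le M_A\eta$, and let $C_T^*=\sum_t\|x_{t+1}^*-A_t^*x_t^*\|$. If $\|A_t^*\|\le1$, Lemma 1 gives
$$\operatorname{Reg}(T)=O\big(\sqrt{rT(1+C_T^*)}+rM_A\eta T\big).$$
This implies their rate, because $2\sqrt{T(1+C_T^*)}\le\eta T+(1+C_T^*)/\eta$. If instead $A_t^*$ maps $\mathcal X$ into itself and is non-expansive for another divergence $D_R$, the same conclusion holds on using that $R$ and $F_t=A_t^*$ in (3).

**Remark 4.** For fixed $n,r\ge2$, the two theorems show that sublinear regret is attainable exactly when $C=o(T)$ and $V=o(T)$. The observation error affects only the rate. Theorem 2 concerns arbitrary comparators and a bound $G$ on the total gradient. It does not exclude smaller regret against exact minimizers, or when every local gradient is bounded by $G/N$.

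## 5. An Example

We compare the bounds analytically on a version of the robot problem in [1]. A target moves on the circle of radius $Q$ according to $z_{t+1}=\operatorname{Rot}(\omega_t)z_t$, and $\mathcal X$ is the enclosed disk. Robot $i$ is located at $\psi_i(x)=x+o_i$, where $\sum_io_i=0$. Its cost is
$$f_{i,t}(x,v)=\alpha_1\|v-z_t\|^2+\alpha_2\|x-z_t\|^2,\qquad\alpha_1,\alpha_2>0,$$
so $x_t^*=z_t$.

Suppose that every sensor overestimates the turning rate by $\epsilon\in(0,1]$. Then $C_T^*=2Q(T-1)\sin(\epsilon/2)$, and $\eta T+C_T^*/\eta=\Omega(\sqrt\epsilon\,T)$ for every $\eta$. In contrast, (7) applies with $C_T=0$ and $V_T\le\sum_t|\omega_{t+1}-\omega_t|$. It gives $\tilde O(\sqrt T)$ for a constant turning rate and $\tilde O(T^{3/4})$ for a turning rate of bounded variation, independently of $\epsilon$.

## 6. Conclusions

We determined, up to the factor $\Gamma$, how noise, observation error, drift, dimension and network radius jointly govern dynamic regret in online aggregative optimization. The exact logarithmic factors remain open. Our algorithm also uses a fixed spanning tree, and it is open whether the same dependence on the dynamics can be obtained by gossip on a changing network.

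## Appendix A

**Proof of Lemma 1.** The losses in (5) lie in $[-1,1]$, and $\pi_0^q\ge2^{-q-1}$. With learning rate $\epsilon$, exponential weights has regret at most $\epsilon^{-1}\ln(1/\pi_0^q)+\epsilon H/2$ to expert $q$ [5, Lemma 1]. Hence
$$\sum_k\langle g_k,x_{t_k}-x_k^q\rangle\le(q+2)\sqrt H\qquad(q\ge0).\tag{A1}$$

Fix $q\ge1$. Optimality in (3a) and strong convexity give the usual mirror descent inequality
$$\eta_q\langle g_k,w_k-u_{t_k}\rangle\le D_R(u_{t_k},w_k)-D_R(u_{t_k},w_k^+)+\eta_q^2/2.$$
By (1), every composition of the maps $F_t$ is $\kappa$-Lipschitz. Let $\mathcal F=F_{t_k+\tau-1}\circ\dots\circ F_{t_k}$ and $\delta_k=\sum_{s=t_k}^{t_k+\tau-1}\|u_{s+1}-F_s(u_s)\|$. Telescoping gives $\|u_{t_{k+1}}-\mathcal F(u_{t_k})\|\le\kappa\delta_k$. Using (1) again,
$$D_R(u_{t_{k+1}},w_{k+1})\le D_R(u_{t_k},w_k^+)+2\kappa^3\delta_k.$$
Since $D_R\le2\kappa^2$ on $\mathcal X$, summation yields
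$$\sum_k\langle g_k,w_k-u_{t_k}\rangle\le\frac{2\kappa^3(1+P)}{\eta_q}+\frac{\eta_qH}2.\tag{A2}$$
Replacing the factors in (3b) one at a time gives
$$\|x_{k+1}^q-w_{k+1}\|\le\kappa\sum_{s=t_k}^{t_k+\tau-1}\max_{x\in\mathcal X}\|F_s(x)-F_{t_k}(x)\|.\tag{A3}$$

If $1+P\le H$, some expert $q\ge1$ satisfies $\sqrt{1+P}\le2^q\le2\sqrt{1+P}$. By convexity and (A1)–(A3), the regret of the thread is at most $7\kappa^3\sqrt{H(1+P)}$ plus the sum of the terms (A3). If $1+P>H$, the trivial bound $2H$ gives the same conclusion. Now sum over the threads, use $\tau\sqrt H\le\sqrt{2\tau T}$, and add $2\tau\le2\sqrt{\tau T}$ for the first $\tau$ rounds. ∎

## Appendix B

**Proof of Lemma 2.** Let $d_k=y_k-x_k^0$. By (4c), $\hat g_k=g_k+\mu_kd_k$ for some $\mu_k\ge0$, with $\|\hat g_k\|\le1$ and $\langle\hat g_k,d_k\rangle\ge0$. Since $x_k^0=\Pi(y_k)$, we have $\langle d_k,x_k^0-z\rangle\ge0$ for $z\in\mathcal X$. Therefore
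$$\langle g_k,x_k^0-z\rangle\le\langle\hat g_k,x_k^0-z\rangle,\qquad\langle\hat g_k,x_k^0\rangle\le\langle\hat g_k,y_k\rangle.\tag{A4}$$

By (4a), $\|X_k^\alpha\|\le2(j-1)/(4(m+j))\le1/4$. The scalar inequality $e^{x-x^2}\le1+x$ holds for $|x|\le1/2$, so $e^{X-X^2}\preceq I_n+X$ for $X=X_k^\alpha$. Golden–Thompson then gives
$$\operatorname{tr}e^{Y_{k+1}^\alpha}\le\operatorname{tr}e^{Y_k^\alpha}+2\langle e^{Y_k^\alpha}b_k^\alpha,\hat g_k\rangle.$$
Put $\Phi_k=(nJ)^{-1}\sum_\alpha\operatorname{tr}e^{Y_k^\alpha}$, so that $\Phi_0=1$. By (4b) and (A4),
$$\Phi_{k+1}\le\Phi_k-\langle\hat g_k,y_k\rangle\le\Phi_k-\langle\hat g_k,x_k^0\rangle.$$
Thus $\Phi_k\le1+H$, which gives $\operatorname{tr}e^{Y_k^\alpha}\le e^\Lambda$ and the first claim. Positivity of $\Phi_k$ gives $\sum_k\langle\hat g_k,x_k^0\rangle\le1$. Together with (A4), this proves the second claim. ∎

## Appendix C

**Proof of Lemma 3.** Fix $I\in\mathcal I$. Denote the vectors $\gamma_k\hat g_k$, $k\in I$, by $h_1,\dots,h_m$. Let $p_j=h_1+\dots+h_j$, $p_0=0$ and $\beta_j=1/(4(m+j))$. Every test with parameters $m,\omega,\varphi$ that starts no later than $I$ uses, on this block, the same matrices
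$$X_j=\beta_j(p_{j-1}h_j^\top+h_jp_{j-1}^\top)=\beta_j(p_jp_j^\top-p_{j-1}p_{j-1}^\top-h_jh_j^\top).$$
Applying $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ to $X_jw$, for arbitrary $w$, shows that
$$X_j^2\preceq2\beta_j^2\big(p_{j-1}p_{j-1}^\top+\|p_{j-1}\|^2h_jh_j^\top\big).$$
Let $\mu=\max_{j\le m}\beta_j\|p_j\|^2$. Since $\beta_j+2\beta_j^2\le\beta_{j-1}\le1/(4m)$,
$$X_j-X_j^2\succeq\beta_jp_jp_j^\top-\beta_{j-1}p_{j-1}p_{j-1}^\top-\frac{1+2\mu}{4m}h_jh_j^\top.$$
Telescoping gives
$$\sum_{i\le j}(X_i-X_i^2)\succeq\beta_jp_jp_j^\top-\frac{1+2\mu}{4m}\sum_{i\le j}h_ih_i^\top.\tag{A5}$$

Apply Lemma 2 to the test that starts at $\min I$. The left side of (A5) is at most $\Lambda I_n$ for every $j$, so $\mu\le\Lambda+(1+2\mu)/4$. Hence $1+2\mu\le4\Lambda+2\le6\Lambda$ on every block.

Now sum (A5) with $j=m$ over $I\in\mathcal I$, and apply Lemma 2 to the test that starts at the first block of $\mathcal I$. Since $\gamma_k^2\le1$,
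$$\frac1{8m}\sum_{I\in\mathcal I}P_IP_I^\top\preceq\Lambda I_n+\frac{6\Lambda}{4m}\Sigma.$$
Multiplying by $8m$ proves the lemma. ∎

## Appendix D

**Proof of Lemma 4.** In this proof, $\dagger$ denotes the conjugate transpose. Let $M=12\Lambda(mI_n+\Sigma)$ and $p_I(z)=\sum_{k\in I}z^{k-\min I}\hat g_k$.

*All frequencies.* At a test frequency $z=e^{\mathrm i\omega}$, the vector $p_I(z)$ is a unimodular multiple of $P_I+\mathrm iP_I'$. Here $P_I$ and $P_I'$ are the vectors of Lemma 3 for the two phases. Thus $\sum_Ip_I(z)p_I(z)^\dagger\preceq4M$ at these points. Equivalently, the matrix $Z(z)$ with columns $M^{-1/2}p_I(z)$ has norm at most $2$ there.

For unit vectors $w,w'$, the polynomial $w^\dagger Z(z)w'$ has degree less than $m$. Every angle is within $\pi/(8m)$ of a test frequency. By Bernstein's inequality, the maximum modulus of this polynomial on the circle is at most $2/(1-\pi/8)<\sqrt{12}$. Consequently,
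$$\sum_Ip_I(z)p_I(z)^\dagger\preceq12M\qquad(|z|=1).\tag{A6}$$

*Unitary matrices.* For a complex matrix $W$, put $\mathcal E(W)=\sum_I\|\sum_{k\in I}W^{k-\min I}\hat g_k\|^2$. If $W$ is unitary with orthonormal eigenvectors $w_i$ and eigenvalues $z_i$, then (A6) gives
$$\mathcal E(W)=\sum_{i=1}^n\sum_I|w_i^\dagger p_I(z_i)|^2\le12\sum_{i=1}^nw_i^\dagger Mw_i=12\operatorname{tr}M.$$

*Contractions.* Take a singular value decomposition $B^\top=U\operatorname{diag}(\sigma)U'$. The function $\mathcal E(U\operatorname{diag}(\sigma)U')$ is a sum of squared moduli of polynomials in $\sigma$, so it is subharmonic in each complex variable $\sigma_i$. By the maximum principle, we can move the $\sigma_i$ to the unit circle one at a time without decreasing it. The resulting matrix is unitary. Hence $\mathcal E(B^\top)\le12\operatorname{tr}M\le144\Lambda(nm+\ell)$. ∎

## Appendix E

**Proof of Lemma 5.** Consider one interval $L$ of the partition, with length $\ell$ and matrix $B$. Let $\theta_k=z_{k+1}-Bz_k$, and let $C_L$ be the contribution of $L$ to $C'$. Split $L$ greedily into $K$ subintervals, each with internal noise $\sum\|\theta_k\|\le1$. Each cut uses up more than one unit of noise, counting the transition that is cut. Therefore $K\le1+C_L$.

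On a subinterval $[a,b]$, unrolling the recursion gives
$$\sum_{k=a}^b\langle\hat g_k,z_k\rangle=\langle\lambda_{[a,b]},z_a\rangle+\sum_{k=a}^{b-1}\langle\lambda_{[k+1,b]},\theta_k\rangle.$$
The absolute value is at most $2\|\lambda_{I'}\|$ for some suffix $I'$ of $[a,b]$. Decompose each of these $K$ suffixes into its maximal dyadic blocks, of which there are at most two of each length. Since $\|B\|\le1$, the norm $\|\lambda_{I'}\|$ is at most the sum of $\|\lambda_I\|$ over its blocks.

Let $N_m$ be the total number of blocks of length $m$, and let $s_m$ be the sum of their norms $\|\lambda_I\|$. Then
$$\Big|\sum_{k\in L}\langle\hat g_k,z_k\rangle\Big|\le2\sum_ms_m,\qquad N_m\le2K,\qquad\sum_mmN_m\le\ell.$$
Apply Lemma 4 first to single blocks. Then apply it to all dyadic blocks of length $m$ in $L$, together with Cauchy–Schwarz. This gives the two bounds
$$s_m\le24K\sqrt{2\Lambda nm},\qquad s_m\le12\sqrt\Lambda\big(\sqrt{nmN_m}+\sqrt{\ell N_m}\big).\tag{A7}$$

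For $m\le\ell/(nK)$, the first bound sums geometrically to at most $c\sqrt{\Lambda K\ell}$.

At most $1+\log_2(nK)$ scales remain, and on these we use the second bound. By Cauchy–Schwarz and $n\log_2(K/n)\le K$,
$$\sum_{m>\ell/(nK)}\sqrt{nmN_m}\le\sqrt{n\ell(1+\log_2(nK))}\le\sqrt{\ell(n+2n\log_2n+K)}.$$
Using $N_m\le2K$ for $m\le\ell/K$, and $N_m\le\ell/m$ otherwise,
$$\sum_{m>\ell/(nK)}\sqrt{\ell N_m}\le(1+\log_2n)\sqrt{2K\ell}+c\sqrt{K\ell}.$$
Altogether,
$$\Big|\sum_{k\in L}\langle\hat g_k,z_k\rangle\Big|\le c\ln(2n)\sqrt{\Lambda\ell(n+C_L)}.$$
Summing over the intervals by Cauchy–Schwarz and applying Lemma 2 completes the proof. ∎

## Appendix F

**Proof of Theorem 1.** The choice (2) satisfies the hypotheses of Lemma 1 with $\kappa=1$. Let $\epsilon_t=\|A_t^*-A_t\|$. Since $\|\hat A_t-A_t^*\|=\max\{0,\|A_t^*\|-1\}\le\epsilon_t$, we have $\|\hat A_t-A_t\|\le2\epsilon_t$. Hence $P\le C_T+2E_T$ and, for $s\ge t$,
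$$\max_{x\in\mathcal X}\|F_s(x)-F_t(x)\|\le2\epsilon_s+2\epsilon_t+\sum_{l=t}^{s-1}\|A_{l+1}-A_l\|.$$
The double sum in Lemma 1 is therefore at most $4\tau E_T+\tau^2V_T$. If $\tau E_T\le T$, then $\tau E_T\le\sqrt{\tau TE_T}$, and (6) follows. Otherwise (6) follows from $\operatorname{Reg}(T)\le2T$.

For (7), let $S=\max\{1,\lceil\sqrt{TV_T/n}\,\rceil\}$. Split $[T]$ into at most $S$ intervals of length at most $\lceil T/S\rceil$. On each interval, replace $A_t$ by its value $A$ in the first round of that interval. An interval has at most $T/S$ internal transitions. The replacement adds to the noise of each transition at most the drift within the interval. The total internal noise is thus at most $C_T+TV_T/S$.

These intervals induce a partition of each thread. When $t$ and $t+\tau$ lie in the same interval,
$$\|u_{t+\tau}-A^\tau u_t\|\le\sum_{s=t}^{t+\tau-1}\|u_{s+1}-Au_s\|.$$
Lemma 5 therefore applies to each thread with $z_k=u_{t_k}$, $B=A^\tau$ and $C'\le C_T+TV_T/S$. Our choice of $S$ gives
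$$nS+C'\le n+C_T+2\sqrt{nTV_T}.$$
Add (A1) with $q=0$, use convexity, sum over the threads, and add $2\tau$ for the initial rounds. Since $\tau\sqrt H\le\sqrt{2\tau T}$ and $\Lambda\le c\ln(2nT)$, this proves (7).

The last assertion combines (6), (7) and $\operatorname{Reg}(T)\le2T$. ∎

## Appendix G

**Proof of Theorem 2.** Choose an agent $i^*$ at distance at least $r$ from $j$. Only $i^*$ has a nonzero cost, and that cost does not depend on $v$. Information first revealed to $i^*$ in round $t$ cannot affect $x_{j,t},\dots,x_{j,t+r-1}$. We construct random instances that meet the budgets for every realization, so it suffices to bound their expected regret.

*Step 1: random linear costs.* Let $K$ be an integer with $1\le K\le T/(8r)$. Put $b=\lfloor T/(8rK)\rfloor$ and $\ell=8rb$, so that $T/2\le K\ell\le T$. Split the first $K\ell$ rounds into $K$ segments of length $\ell$. Let $e_1,e_2,\dots$ run cyclically through the standard basis of $\mathbb R^n$. All observations equal $I_n$.

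The first $rb$ rounds of each segment are called *active* and form $b$ blocks of $r$ rounds. In block $h$ of segment $k$, the cost is $-\varepsilon_{k,h}\langle e_k,x\rangle$, where the $\varepsilon_{k,h}$ are independent uniform signs. All other costs are zero. Agent $j$ does not learn a sign during its block, so its expected total cost is zero.

Let $\sigma_k$ be the sign of $\sum_h\varepsilon_{k,h}$, with ties broken by a fair coin, and put $a_k=\sigma_ke_k$. By symmetry and Khintchine's inequality $\mathbb E|\sum_h\varepsilon_{k,h}|\ge\sqrt{b/2}$,
$$\mathbb E[\sigma_k\varepsilon_{k,h}\mid\sigma_1,\dots,\sigma_K]\ge1/\sqrt{2b}.$$
Suppose that the comparator depends only on $(\sigma_k)$ and satisfies $\langle a_k,u_t\rangle\ge1/2$ in the active rounds of each segment $k$. Then
$$\mathbb E\operatorname{Reg}_j(T)\ge\frac{Krb}{2\sqrt{2b}}\ge\frac{\sqrt{rKT}}{8\sqrt2}.\tag{A8}$$

*Step 2: two such comparators.* The first takes $A_t=I_n$ and $u_t=a_k$ on segment $k$, and stays at $a_K$ afterward. It has $C_T\le2(K-1)$ and $E_T=V_T=0$.

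The second, for $K\ge2$, has no noise. Divide the transitions $a_k\to a_{k+1}$, $k<K$, into consecutive groups of $n-1$, the last possibly shorter. Within a group, the sources form an orthonormal set of at most $n-1$ vectors, and so do the targets. Hence some matrix in $SO(n)$ performs all transitions of the group. Write it as $e^\Omega$, with $\Omega$ real skew-symmetric and $\|\Omega\|\le\pi$.

Use $A_t=e^{\Omega/\ell}$ throughout each segment $k$ whose transition belongs to that group, and keep the last matrix until the end. Set $u_1=a_1$ and $u_{t+1}=A_tu_t$. Then $u_t=a_k$ at the start of segment $k$, and $\|A_t-I_n\|\le\pi/\ell$. In the active rounds, $\|u_t-a_k\|\le\pi/8<1/2$, as required.

This comparator has $C_T=0$ and $E_T\le\pi T/\ell\le2\pi K$. If $K\le n$, there is one group and $V_T=0$. In general, the matrix changes at most $2K/n$ times, so
$$V_T\le\frac{2K}n\cdot\frac{2\pi}\ell\le\frac{8\pi K^2}{nT}.$$
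One of the two comparators therefore meets all three budgets whenever
$$K\le K_0:=\max\Big\{1+\frac C2,\ \min\Big\{\frac E{2\pi},\ \max\Big\{n,\sqrt{\frac{nTV}{8\pi}}\Big\}\Big\}\Big\}.$$
Taking $K=\lfloor\min\{K_0,T/(8r)\}\rfloor$ in (A8) gives the lower bound
$$c\min\Big\{T,\ \sqrt{rT\big(1+C+\min\{E,\ n+\sqrt{nTV}\}\big)}\Big\}.\tag{A9}$$

*Step 3: drift observed far away.* Assume $V>0$. Now put $b=\lfloor T/r\rfloor$ and $\delta=\min\{V/(2b),1/r\}$. In the $h$-th block of $r$ rounds, let $A_t$ rotate the first coordinate plane by $\varepsilon_h\delta$, where the $\varepsilon_h$ are independent uniform signs. Keep the last matrix after block $b$. Set $u_1=e_1$ and $u_{t+1}=A_tu_t$.

Agent $i^*$ observes $I_n+N(A_t-I_n)$, and all other agents observe $I_n$. Then $A_t^*=A_t$, so $C_T=E_T=0$ and $V_T\le2b\delta\le V$. The cost is $\sqrt{\|x-u_t\|^2+\xi^2}$ with $\xi>0$.

Consider the round $s\le r-1$ steps after the start of block $h$. Condition on the other signs and on the algorithm's randomness. The decision of agent $j$ does not depend on $\varepsilon_h$, while the two possible values of $u_t$ are $2\sin(s\delta)$ apart. Thus $\mathbb E\|x_{j,t}-u_t\|\ge\sin(s\delta)\ge s\delta/2$. Since $r\ge2$,
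$$\mathbb E\operatorname{Reg}_j(T)\ge\frac{br(r-1)\delta}4-T\xi\ge\frac{\min\{r^2V,T\}}{16}-T\xi.$$
For small $\xi$, this is at least $\min\{r^2V,T\}/32$. The larger of this bound and (A9) is at least $c\,\Psi(C,E,V)$. ∎
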